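# Mixability of f-Divergences: How Much Can Online Aggregation Gain over the Mixture?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when forecasts and outcomes are probability densities and the loss is an $f$-divergence. Korotin, V'yugin and Burnaev showed that the Kullback–Leibler divergence is mixable and left the other $f$-divergences open. We find the exp-concavity rate of every $f$-divergence. For a class containing all bounded divergences, we prove that no aggregation rule attains a learning rate more than 3 times that of the plain mixture. An example shows that the factor 3 is optimal. For the same class, mixable or not, we determine the minimax regret up to universal constants and show that mixtures attain it. We also decide mixability for every generator with a continuous positive second derivative. As applications, we obtain the exact mixability rates of the Hellinger, Jensen–Shannon, triangular and all power divergences. The reverse Kullback–Leibler and $\chi^2$ divergences are not mixable.

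## 1. Introduction

In prediction with expert advice [2, 11], a learner plays $T$ rounds against an adversary. In round $t$, the experts announce forecasts $\gamma_t^1,\dots,\gamma_t^N\in\Gamma$, the learner announces $\overline\gamma_t\in\Gamma$, and an outcome $\omega_t\in\Omega$ is disclosed. For a loss function $\lambda$, the regret is

$$R_T=\sum_{t=1}^T\lambda(\overline\gamma_t,\omega_t)-\min_n\sum_{t=1}^T\lambda(\gamma_t^n,\omega_t).$$

If $\lambda$ is **$\eta$-mixable**, Vovk's aggregating algorithm guarantees $R_T\le \ln N/\eta$, possibly through a complicated substitution function. If $\lambda$ is **$\eta$-exp-concave**, a weighted average of the forecasts gives the same guarantee.

Korotin, V'yugin and Burnaev [8] proved that both properties pass from a loss to its integrals, and applied this to **probabilistic forecasting**. Their work raises two questions. First, they treat the Kullback–Leibler (KL) divergence, but leave open whether other $f$-divergences, such as reverse KL, are mixable [8, Section 4.4.1]. Second, for most of their losses the better rate needs a rule with no closed form, while the mixture gives a smaller rate. How much can any rule gain over the mixture? We address both questions for $f$-divergences.

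Throughout, $(\mathcal X,\mu)$ is a $\sigma$-finite measure space containing infinitely many disjoint sets of positive measure, such as $\mathbb N$ or $\mathbb R^D$. The set $\Gamma=\Omega$ consists of all probability densities on $\mathcal X$. We write $d\omega$ for $\omega\,d\mu$.

**Definition 1 ($f$-divergence loss).** Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. Put

$$\lambda_f(\gamma,\omega)=\int\gamma f(\omega/\gamma)\,d\mu\in[0,\infty],$$

where $f(0)=f(0+)$, $0f(0/0)=0$ and $0f(w/0)=w\lim_{t\to\infty}f(t)/t$.

For **two-letter alphabets**, Haussler, Kivinen and Warmuth [5] found the optimal rates of general smooth losses, including the Hellinger loss. Kivinen and Warmuth [7] did the same for the weighted average. For **finitely many outcomes**, van Erven, Reid and Williamson [4] expressed mixability through the curvature of the Bayes risk; see also [10]. Reparametrizations that turn mixability into exp-concavity are studied in [6]. In **statistical aggregation** of densities, Lecué [9] treats the Hellinger and $L^1$ losses, allowing the loss of the best expert to be multiplied by a constant larger than one.

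In our setting every density is a possible outcome. The criterion of [4] then becomes an optimization problem over distributions of distributions. We reduce this problem to a single function of one variable.

**Our contributions are the following.**

1. We compute the exp-concavity rate of every $f$-divergence. For all bounded divergences, and many unbounded ones, the mixability rate is at most 3 times larger. The constant 3 cannot be lowered (Theorem 3.1).
2. We decide mixability for all remaining generators with continuous $f''>0$. Some of them are mixable without being exp-concave (Theorem 3.5).
3. For the class in item 1, we give a formula for the minimax regret that is sharp up to universal constants (Theorem 3.6).
4. We find the exact rates of the standard divergences (Table 1).

**Plan of the paper.** Section 2 fixes notation. Section 3 states and proves the general theorems, and Section 4 applies them to particular divergences. Appendix A proves a technical sufficient condition for mixability.

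## 2. Preliminaries

**Definition 2 (Mixability and exp-concavity).** A loss $\lambda$ is $\eta$-mixable if for all forecasts $\gamma^1,\dots,\gamma^N$ and all probability vectors $(\alpha^1,\dots,\alpha^N)$ there is $\overline\gamma\in\Gamma$ such that

$$e^{-\eta\lambda(\overline\gamma,\omega)}\ge\sum_n\alpha^ne^{-\eta\lambda(\gamma^n,\omega)}\qquad\text{for all }\omega\in\Omega.$$

It is $\eta$-exp-concave if the mixture $\overline\gamma=\sum_n\alpha^n\gamma^n$ always works. The suprema of such $\eta>0$ are denoted by $\eta_{\rm mix}$ and $\eta_{\rm exp}$, with $\sup\emptyset=0$. Clearly $\eta_{\rm exp}\le\eta_{\rm mix}$.

When $f(0)<\infty$, it is convenient to work with **rewards**. Put

$$g(r)=r\big(f(0)-f(1/r)\big),\qquad A(\gamma,\omega)=\int g(\gamma/\omega)\,d\omega,$$

with $g(0)=g(0+)$. Then $\lambda_f=g(1)-A$. The function $g$ is concave, nondecreasing and nonconstant, and $g(r)/r\to0$ as $r\to\infty$. Every such function arises in this way, from $f(t)=g(1)-tg(1/t)$. The divergence is bounded exactly when $g(0)>-\infty$.

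We write $g'$ for the right derivative and put $g'(\infty)=0$. Let $\mathcal D\subset(0,\infty)$ be the set where $g'$ is differentiable. It has full measure, and $g$ has a second-order Taylor expansion at each of its points.

**Definition 3 (Curvature ratio).** For $r\in\mathcal D$, put

$$J(r)=\frac{g'(r)^2}{|g''(r)|},\qquad J^*=\inf\{a+b:\ a,b\ge0,\ J(r)\le a+br\text{ on }\mathcal D\}.$$

Here $0/0=0$, $c/0=\infty$ for $c>0$, and $\inf\emptyset=\infty$.

**Definition 4 (Sublogarithmic generator).** We call $f$ sublogarithmic if $f(0)<\infty$ and $\liminf_{r\to0}rg'(r)=0$.

If this lower limit is positive, then $f(t)\ge ct\ln t$ for large $t$. Hence every $f$ with $f(0)<\infty$ and $f(t)=o(t\ln t)$ is sublogarithmic. This covers **all bounded divergences**.

**Example 1.** For KL we have $g=\ln r$ and $J\equiv1$. For the squared Hellinger distance we have $g=2\sqrt r-1$ and $J=2\sqrt r$, so $J^*=2$. The point-wise argument of [8] gives the exp-concavity rate $1/\sup J$. This is exact for KL, but equals zero for the Hellinger distance.

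We record three elementary tools.

**Growth.** If $J\le c$ on $\mathcal D\cap(0,r]$, then

$$rg'(r)\le c.\tag{1}$$

Indeed, if $g'(r)>0$, then $1/g'$ is positive and nondecreasing on $(0,r]$, with derivative $1/J$ almost everywhere. Next, if $rg'(r)\le a+br$ for all $r$, integration gives

$$g(r)-g(\theta r)\le(a+br)\ln(1/\theta),\qquad 0<\theta<1.\tag{2}$$

**Finite alphabets.** For any $K$, split $\mathcal X$ into sets $\mathcal X_1,\dots,\mathcal X_K$ of positive measure. Let $\delta_j$ be a density that is positive exactly on $\mathcal X_j$. We identify a probability vector $(c_1,\dots,c_K)$ with the density $\sum_jc_j\delta_j$.

Let $\omega$ be a random vector of this kind with finitely many values, and let $\gamma^0$ be a vector with positive entries. Put $p_j=\mathbb E\,g'(\gamma^0_j/\omega_j)$. Bounding $g$ by its tangents gives, for every $\gamma\in\Gamma$,

$$\mathbb EA(\gamma,\omega)-\mathbb EA(\gamma^0,\omega)\le\max_jp_j-\sum_jp_j\gamma_j^0.\tag{3}$$

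In particular, $\gamma^0$ is optimal if all $p_j$ are equal.

**A consequence of mixability.** Suppose that $\lambda_f$ is $\eta$-mixable and that the left side of (3) is at most $\beta$ for all $\gamma$. Aggregate $\gamma^0$ and any $\gamma$ with weights $1-\varepsilon$ and $\varepsilon$. Taking logarithms and expectations in Definition 2 gives

$$\mathbb E\ln\big(1-\varepsilon+\varepsilon e^{\eta Z}\big)\le\eta\beta,\qquad Z=A(\gamma,\omega)-A(\gamma^0,\omega).\tag{4}$$

If $\beta=0$, letting $\varepsilon\to0$ yields $\mathbb Ee^{\eta Z}\le1$. This is the central condition of [3].

## 3. Mixability (Exp-Concavity) of f-Divergences

### 3.1. The Sharp Factor 3

**Theorem 3.1 (Mixability versus exp-concavity).** *Let $f(0)<\infty$.*

1. *The exp-concavity rate is $\eta_{\rm exp}=1/J^*$.*
2. *If $f$ is sublogarithmic, then $\eta_{\rm mix}\le3\eta_{\rm exp}$. In particular, $\lambda_f$ is then mixable if and only if $J(r)/(1+r)$ is bounded.*
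3. *If $r|g''(r)|/g'(r)\to0$ along some sequence $r\to0$ in $\mathcal D$, then $\eta_{\rm mix}=\eta_{\rm exp}$.*
4. *For every $\varepsilon>0$ there is a bounded $f$-divergence with $\eta_{\rm mix}\ge(3-\varepsilon)\eta_{\rm exp}$ and $\eta_{\rm exp}>0$.*

The proof needs two lemmas. The first builds a game in which two experts are compared only at density ratios near a prescribed value $m$. Placing experts on both sides of an optimal forecast is an idea from [5]. The difficulty here is that both forecasts and outcomes must have total mass one. We handle it by scattering the surplus mass of the outcome so widely that the learner gains nothing by pursuing it.

**Lemma 3.2 (Test game).** *Let $0<x<m$, $g'(m)>0$ and $w_m=\min\{1,1/(2m)\}$. Assume that $m\le1/2$ or that $f$ is sublogarithmic. Then there is $q\in[1/2,1]$ with the following property.*

*For every $\beta>0$ there are a number $w\in[w_m-\beta,w_m]$, vectors $\gamma^0,\gamma^+,\gamma^-$ with positive entries, and a finitely supported random pair $(\omega,\zeta)$ with $\zeta\in\{-1,0,1\}$ and $\mathbb P(\zeta=1)=\mathbb P(\zeta=-1)=q/2$, such that*

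$$\mathbb EA(\gamma,\omega)\le\mathbb EA(\gamma^0,\omega)+\beta\quad\text{for all }\gamma\in\Gamma,\tag{5}$$

$$A(\gamma^\pm,\omega)-A(\gamma^0,\omega)=w\big[g(m\pm\zeta x)-g(m)\big].\tag{6}$$

*Proof.* Suppose first that $m\le1/2$. Let $K=\lfloor1/m\rfloor\ge2$ and $\gamma^0=(m,\dots,m,1-Km)$, omitting the last entry if it is zero. Let $\omega=\delta_j$ with probability proportional to $1/g'(\gamma_j^0)$. All $p_j$ are equal, so (3) gives (5).

Put $\zeta_j=(-1)^j$ for $j\le2\lfloor K/2\rfloor$ and $\zeta_j=0$ otherwise. Let $\zeta=\zeta_j$ when $\omega=\delta_j$, and let $\gamma_j^\pm=\gamma_j^0\pm\zeta_jx$. Then (6) holds with $w=1$. Since $1-Km<m$, letter $K+1$ is no more likely than the others. Hence $q\ge2\lfloor K/2\rfloor/(K+1)\ge1/2$.

Now let $m>1/2$. For small $\tau>0$, put $w=(1-\tau)/(2m)<1$ and

$$\gamma^0=(wm,\,wm,\,\tau/K,\dots,\tau/K),\qquad\gamma^\pm=\gamma^0\pm wx(\delta_2-\delta_1).$$

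Let $\omega=w\delta_j+(1-w)\delta_l$ and $\zeta=(-1)^j$, where $j\in\{1,2\}$ and $l\in\{3,\dots,K+2\}$ are independent and uniform. Then (6) holds and $q=1$.

We have $p_1=p_2=g'(m)/2$. For $l\ge3$ we have $p_l=g'(c/K)/K$, where $c=\tau/(1-w)$. Take $K=\lfloor c/r\rfloor$, so that $p_l\le g'(r)/K$. This tends to zero along a sequence $r\to0$ with $rg'(r)\to0$. We may therefore assume $p_l\le p_1$. The right side of (3) is then at most $\tau p_1$, and it remains to take $\tau$ small. ∎

**Corollary 3.3.** *If $f(0)<\infty$ and $\lambda_f$ is $\eta$-mixable, then $J(m)\le1/\eta$ for all $m\in\mathcal D$ with $m\le1/2$. If $f$ is also sublogarithmic, then $J(m)\le\max\{1,2m\}/\eta$ on all of $\mathcal D$.*

*Proof.* We may assume $g'(m)>0$. Apply (4) to $\gamma^+$, let $\beta\to0$, and then let $\varepsilon\to0$. This gives

$$e^{\eta w_m[g(m+x)-g(m)]}+e^{\eta w_m[g(m-x)-g(m)]}\le2.$$

The terms of order $x^2$ yield $\eta w_mg'(m)^2\le|g''(m)|$. ∎

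The second lemma goes in the opposite direction. Call $g$ **regular** if it is $C^2$, $g''<0$ everywhere, and $g'(0+)=\infty$. For regular $g$, define

$$k(\rho)=g'(1/\rho),\qquad v(\rho)=\rho k'(\rho),\qquad k(0)=v(0)=0.$$

Note that $k(\rho)^2/v(\rho)=\rho J(1/\rho)$ for $\rho>0$.

**Lemma 3.4 (Sufficient condition).** *Let $g$ be regular and $C>0$. Consider all finitely supported random outcomes $\omega$ and forecasts $\gamma$ such that $d\omega=\rho\,d\gamma$ and $\mathbb E\,k(\rho(x))$ equals a constant $\kappa>0$ for $\gamma$-almost all $x$. Suppose that for all of them, and for every bounded nonrandom $h$ with $\int h\,d\gamma=0$,*

$$\mathbb EL^2\le C\,\mathbb EQ,\qquad\text{where}\quad L=\int h\,k(\rho)\,d\gamma,\quad Q=\int h^2v(\rho)\,d\gamma.\tag{7}$$

*Then $\lambda_f$ is $(1/C)$-mixable.*

This is the curvature criterion of [4] adapted to densities. We prove it in Appendix A. When applying it, we write $\|h\|$ for the $L^2(\gamma)$ norm. Since $h$ has mean zero, its positive and negative parts satisfy

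$$\int h_+\,d\gamma=\int h_-\,d\gamma\le\|h\|/2.\tag{8}$$

*Proof of Theorem 3.1.*

**Part 1, $\eta_{\rm exp}\ge1/J^*$.** Suppose $J\le a+br$ on $\mathcal D$. By (1), $rg'(r)\le a+br$. Fix $\gamma_0,\gamma_1,\omega$ and put

$$r_t=\frac{(1-t)\gamma_0+t\gamma_1}{\omega},\qquad\dot r=r_1-r_0,\qquad F(t)=\int g(r_t)\,d\omega.$$

We may assume that the concave function $F$ is finite somewhere on $[0,1]$. By (2), it is then finite on $(0,1)$.

For almost every $t$, the function $F$ has a second-order expansion at $t$. By Fubini's theorem, for almost every $t$ we also have $r_t\in\mathcal D$ almost everywhere on $\{\dot r\ne0\}$. Fix such a $t$ and integrate over this set.

Since $|\dot r|\le r_t/\min\{t,1-t\}$, dominated convergence gives $F'(t)=\int g'(r_t)\dot r\,d\omega$. Fatou's lemma, applied to second differences, gives $-F''(t)\ge\int|g''(r_t)|\dot r^2\,d\omega$. By the Cauchy–Schwarz inequality and $\int r_t\,d\omega\le1$,

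$$F'(t)^2\le-F''(t)\int J(r_t)\,d\omega\le-(a+b)F''(t).$$

The singular part of the measure $F''$ is nonpositive. Hence, for $\eta=1/(a+b)$, the distribution $(e^{\eta F})''=\eta e^{\eta F}(F''+\eta F'^2)$ is nonpositive on $(0,1)$. The endpoint values of $F$ do not exceed its one-sided limits, so $e^{\eta F}$ is concave on $[0,1]$.

**Part 1, $\eta_{\rm exp}\le1/J^*$.** Take $r_1,\dots,r_K\in\mathcal D$ and $w_i>0$ with $\sum w_i<1$ and $\sum w_ir_i<1$. For real $y_1,\dots,y_K$, consider the vectors

$$\begin{aligned}
\omega&=\big(w_1,\dots,w_K,\ 1-\textstyle\sum w_i,\ 0\big),\\
\gamma&=(w_1r_1,\dots,w_Kr_K,\ c,\ c),\\
\Delta&=\big(w_1y_1,\dots,w_Ky_K,\ 0,\ -\textstyle\sum w_iy_i\big),
\end{aligned}\tag{9}$$

where $c>0$ normalizes $\gamma$. If $e^{\eta A(\gamma+t\Delta,\omega)}$ is concave near $t=0$, then

$$\eta\Big(\sum_iw_ig'(r_i)y_i\Big)^2\le\sum_iw_i|g''(r_i)|y_i^2.\tag{10}$$

We show that (10), for all these choices, implies $J^*\le1/\eta$. Optimizing over the $y_i$ gives $\sum w_iJ(r_i)\le1/\eta$. For $s,s'>0$, let $U(s,s')$ be the supremum of $\sum w_iJ(r_i)$ over finite families with $\sum w_i\le s$ and $\sum w_ir_i\le s'$. This function is concave, nondecreasing and positively homogeneous, and $U(1,1)\le1/\eta$. A supergradient $(a,b)$ at $(1,1)$ therefore satisfies

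$$a,b\ge0,\qquad a+b=U(1,1),\qquad J(r)\le U(1,r)\le a+br.$$

**Part 2.** If $\lambda_f$ is $\eta$-mixable, Corollary 3.3 gives $J(r)\le(1+2r)/\eta$. Thus $J^*\le3/\eta$.

**Part 3.** It suffices to derive (10) from $\eta$-mixability. Start from (9) and take a small $s\in\mathcal D$. Replace letter $i$ by $n_i=\lfloor\gamma_i/s\rfloor$ letters of $\gamma$-mass $s$ and at most one letter of smaller positive mass. Divide $\omega_i$ in proportion to these masses, and divide $\Delta_i$ equally among the $n_i$ full letters. Call the new vectors $\gamma^0,\omega^0,\Delta^0$.

Put $k_i=g'(\gamma_i/\omega_i)$ and fix $\kappa>\max_ik_i$. Draw an outcome with probabilities proportional to the following weights: $1$ for $\omega^0$, and $(\kappa-k_i)/g'(\gamma^0_j)$ for $\delta_j$, where letter $j$ descends from letter $i$. All $p_j$ in (3) are equal. By (4), $\mathbb Ee^{\eta Z}\le1$ for both forecasts $\gamma^0\pm t\Delta^0$ when $t$ is small.

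Add these two inequalities and compare the terms of order $t^2$. After dropping the nonnegative squared first-order terms of the outcomes $\delta_j$, we obtain

$$\eta\Big(\sum_{i\le K}w_ig'(r_i)y_i\Big)^2\le\sum_{i\le K}\frac{\gamma_i}{n_is}\,w_i|g''(r_i)|y_i^2+\kappa\,\frac{s|g''(s)|}{g'(s)}\sum_{i\le K+2}\frac{\Delta_i^2}{n_is}.$$

Let $s\to0$ along the given sequence. Since $n_is\to\gamma_i>0$, this yields (10).

**Part 4.** We modify the Hellinger divergence at two very different density ratios. The mixture suffers from both modifications at once, whereas the optimal rule essentially pays for only one at a time.

Let $M\to\infty$. Take continuous functions $b_1,b_2$ with values in $[0,1]$. They are supported on short intervals $I_1\ni M^{-4}$ and $I_2\ni M^2$, and satisfy $b_1(M^{-4})=b_2(M^2)=1$. Define

$$H(\rho)=2\sqrt\rho+2Mb_1(\rho)+M\rho\,b_2(\rho),\qquad\frac1{k(\rho)}=\int_\rho^\infty\frac{dt}{tH(t)},\qquad g'(r)=k(1/r).$$

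Then $k^2/v=H$, $k(0+)=0$ and $k(\rho)\ge\sqrt\rho$, with equality for large $\rho$. So $g$ is regular and the divergence is bounded.

The inequality $J\le a+br$ is equivalent to $H\le a\rho+b$. It holds for some $a,b$, so $\eta_{\rm exp}>0$. At the two peaks it gives $aM^{-4}+b\ge2M$ and $a+bM^{-2}\ge M$. Adding these, we get

$$J^*\ge3M/(1+M^{-2}).\tag{11}$$

We now verify (7) with $C=(1+o(1))M$. Choose the intervals so short that $\rho=(1+o(1))M^{-4}$ on $I_1$, $\rho=(1+o(1))M^2$ on $I_2$, and

$$k_1:=\max_{I_1}k=(1+o(1))M^{-2}.$$

Since $k/v=H/k\le H/\sqrt\rho$, we have $k\le(2+o(1))M^3v$ on $I_1$ and $k\le(1+o(1))M^2v$ outside $I_1$.

Split $L=L_1+L_2$ and $Q=Q_1+Q_2$, where index 1 means integration over $\{\rho\in I_1\}$ and index 2 over its complement. Split $\mathbb E\int h^2k(\rho)\,d\gamma=\kappa\|h\|^2$ into $W_1+W_2$ in the same way. Then

$$W_1\le(2+o(1))M^3\,\mathbb EQ_1,\qquad W_2\le(1+o(1))M^2\,\mathbb EQ_2.$$

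By (8), $|L_1|\le k_1\|h\|/2$. By Cauchy–Schwarz, $\mathbb E|L_j|\le\sqrt{\kappa W_j}$. Consequently,

$$\mathbb EL_1^2\le\tfrac12k_1(W_1+W_2)\le(1+o(1))M\,\mathbb EQ_1+O(1)\,\mathbb EQ_2,$$

$$2\,\mathbb E|L_1L_2|\le k_1\sqrt{(W_1+W_2)W_2}\le O(\sqrt M)\,\mathbb EQ.$$

Another application of Cauchy–Schwarz, together with $\int\rho\,d\gamma=1$, gives

$$L_2^2\le Q_2\int(2\sqrt\rho+M\rho)\,d\gamma\le(M+2)Q_2.$$

Summing, $\mathbb EL^2\le(1+o(1))M\,\mathbb EQ$. By Lemma 3.4 and (11), $\eta_{\rm mix}/\eta_{\rm exp}\ge3-o(1)$. ∎

### 3.2. The Remaining Generators

**Theorem 3.5 (Generators that are not sublogarithmic).**

1. *If $f(0)=\infty$, then $\lambda_f$ is not mixable. The regret is unbounded already for $T=1$ and $N=2$, with experts and outcomes that are everywhere positive.*
2. *Suppose $f(0)<\infty$, $f$ is not sublogarithmic, and $f''$ is continuous and positive. Then $\lambda_f$ is mixable if and only if $J$ is bounded near $0$.*
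3. *Some of the divergences in part 2 are mixable but not exp-concave.*

*Proof.* **Part 1.** After adding a multiple of $t-1$, we may assume that $f\ge0$. Then $f$ is nonincreasing on $(0,1]$. Let the experts predict $(2/3,1/3)$ and $(1/3,2/3)$. The learner gives mass at least $1/2$ to one of the two letters. Let the outcome give mass $\varepsilon$ to that letter.

By Jensen's inequality, the learner loses at least $f(2\varepsilon)/2$. One of the experts loses $f(3\varepsilon)/3+O(1)\le f(2\varepsilon)/3+O(1)$. The difference tends to infinity as $\varepsilon\to0$.

**Part 2.** Necessity is Corollary 3.3. For sufficiency, choose $B$ with $J\le B$ on $(0,1]$. By (1), $k(\rho)\le B(1+\rho)$. Since $f$ is not sublogarithmic, $g$ is regular and there is $c>0$ with $k(\rho)\ge c\rho$ for $\rho\ge1/2$. In the setting of Lemma 3.4, it follows that

$$\kappa=\mathbb E\int k(\rho)\,d\gamma\ge c/2.$$

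Choose $\rho_0>0$ with $k(\rho_0)\le c/4$. For $\rho\ge1$ we have $v/k=k/(\rho J(1/\rho))\ge c/B$. By continuity, $v\ge c'k$ on $[\rho_0,\infty)$ for some $c'>0$. Hence, for almost every $x$,

$$\mathbb E\,v(\rho(x))\ge c'(\kappa-c/4)\ge c'\kappa/2.$$

Also $L^2\le\int k(\rho)\,d\gamma\int h^2k(\rho)\,d\gamma\le2B\int h^2k(\rho)\,d\gamma$. Therefore $\mathbb EL^2\le2B\kappa\|h\|^2\le(4B/c')\,\mathbb EQ$, and Lemma 3.4 applies.

**Part 3.** Let $J\ge1$ be continuous, with $J(j)=j^2$ at the integers $j\ge2$. Let $J=1$ outside small neighbourhoods of these integers, of finite total length. Define $g$ by $1/g'(r)=\int_0^rdt/J(t)$. Its curvature ratio is $J$, and $g'=1/r$ near zero. The loss is mixable by part 2, but $J^*=\infty$. ∎

Thus the growth assumption in Theorem 3.1(2) cannot be dropped.

### 3.3. Minimax Regret

We now turn from learning rates to regret, and no longer assume mixability. For an interval $[r,r']\subset(0,\infty)$ with midpoint $m$, put

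$$u=\frac{g(r')-g(r)}{1+r'},\qquad d=\frac{2g(m)-g(r)-g(r')}{1+r'}.$$

Call the interval **flat** if $u>0$ and $d\le u/5$. Define

$$\Psi(T,N)=\sup_{\text{flat intervals}}\min\Big\{u\sqrt{T\ln N},\ \frac{u^2}{d}\ln N\Big\}.$$

Let $R^*(T,N)$ be the infimum of the regret bounds that a learner can guarantee. Plays in which every expert has infinite total loss impose no constraint.

**Theorem 3.6 (Mixtures attain the minimax rate).** *For every sublogarithmic $f$, every $N\ge2$ and every $T\ge\log_2N$,*

$$\frac{\Psi(T,N)}{272}\le R^*(T,N)\le304\,\Psi(T,N).$$

*The upper bound is achieved by the exponentially weighted mixture.*

We first show that flat intervals control the growth of $g$. Put $\varphi(r)=rg'(r)/(1+r)$ and $\Theta=\sup\varphi\in(0,\infty]$.

**Lemma 3.7.** *If $f$ is sublogarithmic, the supremum of $u$ over flat intervals is at least $\Theta/5$.*

*Proof.* Let $s\to0$ along a sequence with $\varphi(s)\to0$. The numbers $\Theta_s=\sup_{r\ge s}\varphi(r)$ are finite and tend to $\Theta$. Choose $r_0\ge s$ with $\varphi(r_0)\ge0.9\,\Theta_s$. Since $\varphi\le2\varphi(s)$ on $[s,2s]$, we have $r_0>2s$ for small $s$. Thus $\varphi(r_0/2)\le\Theta_s$, which gives $g'(r_0/2)\le\frac94g'(r_0)$.

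On one of the two halves of $[r_0/2,r_0]$, the derivative $g'$ therefore changes by a factor of at most $3/2$. This half is flat, because $d/u\le(3/2-1)/(3/2+1)=1/5$. It also has $u\ge\varphi(r_0)/4\ge\Theta_s/5$. ∎

*Proof of Theorem 3.6.*

**Lower bound.** We combine Lemma 3.2 with the block construction of [1]. Fix a flat interval $[m-x,m+x]$. Flatness implies $g'(m)>0$. Put

$$\ell=\lfloor\log_2N\rfloor,\qquad t=\Big\lfloor\min\Big\{\frac T\ell,\frac{u^2}{24d^2}\Big\}\Big\rfloor\ge1.$$

Play $\ell$ blocks of $t$ rounds, drawing the outcomes independently as in Lemma 3.2. Each sign pattern in $\{+,-\}^\ell$ defines an expert, who predicts $\gamma^+$ or $\gamma^-$ in each block accordingly. Any further experts duplicate these. In leftover rounds, all experts predict the outcome exactly.

Put $\theta=w(1+m+x)$. By (6),

$$A(\gamma^\pm,\omega)-A(\gamma^0,\omega)=\tfrac\theta2(\pm\zeta u-|\zeta|d).$$

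The sum $S$ of the values of $\zeta$ in a block has $\mathbb ES^2=tq$ and $\mathbb ES^4\le3t^2q^2$. Hölder's inequality gives

$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt{t/6}.$$

By (5), the expected regret of any learner is at least $\frac{\ell\theta}2\big(u\sqrt{t/6}-td\big)-T\beta$. As $\beta\to0$, we have $\theta\to w_m(1+m+x)\ge1/2$. Also $td\le\frac12u\sqrt{t/6}$. Hence

$$R^*\ge\frac{\ell u\sqrt t}{8\sqrt6}\ge\frac1{8\sqrt{12}}\min\Big\{u\sqrt{T\ell},\ \frac{\ell u^2}{\sqrt{24}\,d}\Big\}.$$

Since $\ell\ge\frac12\ln N$ and $16\sqrt{288}<272$, the lower bound follows.

**Upper bound.** Assume $\Psi<\infty$, and put

$$\Lambda=\frac\Psi{\ln N},\qquad\varepsilon^2=\frac{\Psi^2}{T\ln N},\qquad\eta=\frac1{303\Lambda}.$$

By the definition of $\Psi$, every flat interval satisfies

$$u^2\le\varepsilon^2+\Lambda d.\tag{12}$$

It also satisfies $u\le\Lambda$, because $T\ge\ln N$ and $d\le u$. So $\Theta\le5\Lambda$ by Lemma 3.7, and $\eta\Theta<1/60$.

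Fix an outcome $\omega$ and a mixture $\overline\gamma=\sum\alpha^n\gamma^n$, omitting experts of weight zero. If $A(\overline\gamma,\omega)=-\infty$, then by (2) all these experts have infinite loss. Otherwise, take one expert $\gamma$ and write $r=\gamma/\omega$ and $\bar r=\overline\gamma/\omega$. Points with $\bar r=0$ have $r=0$ and are omitted from the integrals. Define

$$z=g(r)-g(\bar r),\qquad b=g'(\bar r)(r-\bar r)-z\ge0,$$

$$Z=\int z\,d\omega,\qquad B=\int b\,d\omega,\qquad Y=\int g'(\bar r)(r-\bar r)\,d\omega.$$

We have $\int\bar rg'(\bar r)\,d\omega\le2\Theta$, and $r/\bar r$ is bounded. So $Y$ is finite and $Y\ge-2\Theta$. We claim that

$$e^{\eta Z}\le1+\eta Y+9\eta^2\varepsilon^2.\tag{13}$$

*Case $Z\le-6\Theta$.* Here $e^{\eta Z}\le1-3\eta\Theta\le1+\eta Y$.

*Case $Z\ge6\Theta$.* For $s\ge\bar r$ we have $g'(s)\le\min\{g'(\bar r),\Theta/s\}+\Theta$. Integrating this bound gives

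$$z\le\Theta(1+r)+\Theta\ln\big(1+rg'(\bar r)/\Theta\big).$$

By Jensen's inequality, $Z\le2\Theta+\Theta\ln(3+Y/\Theta)$. With $y=Z/\Theta\ge6$, this reads $Y/\Theta\ge e^{y-2}-3$. The inequality $e^{cy}\le1+c(e^{y-2}-3)$ holds at $c=0$ and at $c=1/2$. By convexity it holds at $c=\eta\Theta$, which proves (13).

*Case $|Z|<6\Theta$.* Put $\sigma=1+\max\{r,\bar r\}$, so that $\int\sigma\,d\omega\le3$. The interval between $r$ and $\bar r$ has $u=|z|/\sigma$. The tangent bound at $\bar r$ gives $d\le b/\sigma$.

If this interval is flat, then $z^2/\sigma\le\varepsilon^2\sigma+\Lambda b$ by (12). Otherwise $|z|\le5b$. By continuity, one of these two inequalities also holds when $r=0$. Split $Z=Z_1+Z_2$ accordingly. Using Cauchy–Schwarz for $Z_1$, we get

$$Z_1^2\le9\varepsilon^2+3\Lambda B,\qquad|Z_2|\le5B.$$

From $Z^2\le\frac12Z^2+\frac12Z_1^2+|Z||Z_2|$ we obtain

$$Z^2\le Z_1^2+60\,\Theta B\le9\varepsilon^2+B/\eta.$$

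Now (13) follows from $e^{\eta Z}\le1+\eta Z+\eta^2Z^2$ and $Z+B=Y$.

The average of $Y$ over the experts, with weights $\alpha^n$, is zero. So (13) gives

$$\lambda_f(\overline\gamma,\omega)\le-\frac1\eta\ln\sum_n\alpha^ne^{-\eta\lambda_f(\gamma^n,\omega)}+9\eta\varepsilon^2.$$

With exponential weights at rate $\eta$, the logarithmic terms telescope. The regret is therefore at most $\ln N/\eta+9\eta\varepsilon^2T\le304\,\Psi$. ∎

## 4. Forecasting under Particular Divergences

### 4.1. Table of Rates

Table 1 collects the results of this section. The rates are exact, and the regret orders hold for $T\ge\log_2N$.

| Loss | Formula | $\eta_{\rm exp}$ | $\eta_{\rm mix}$ | Remarks |
|---|---|---|---|---|
| KL | $\int\omega\ln(\omega/\gamma)$ | $1$ | $1$ | rate $1$ attained in [8] |
| Power, $0<p<1$ | $\frac{1-\int\omega^p\gamma^{1-p}}{p(1-p)}$ | $p^2$ | $2^{1-p}p^2$ | |
| Squared Hellinger | $\int(\sqrt\omega-\sqrt\gamma)^2$ | $1/2$ | $1/\sqrt2$ | |
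| Jensen–Shannon | see Section 4.3 | $1/\ln^22$ | $1/\ln^22$ | mixture is optimal |
| Triangular | $\int\frac{(\omega-\gamma)^2}{\omega+\gamma}$ | $1/2$ | $1/2$ | mixture is optimal |
| Power, $p>1$ | includes $\frac12\int\frac{(\omega-\gamma)^2}\gamma$ | $0$ | $0$ | |
| Power, $p\le0$ | includes reverse KL | $0$ | $0$ | $R^*=\infty$ |
| $L^1$ distance | $\int\lvert\omega-\gamma\rvert$ | $0$ | $0$ | $R^*\asymp\sqrt{T\ln N}$ |
| Puri–Vincze, $p>2$ | $\int\frac{\lvert\omega-\gamma\rvert^p}{(\omega+\gamma)^{p-1}}$ | $0$ | $0$ | $R^*\asymp T^{\frac{p-2}{2p-2}}(\ln N)^{\frac p{2p-2}}$ |

*Table 1. Optimal learning rates of common $f$-divergences.*

### 4.2. Power Divergences

Let $f(t)=(1-t^p)/(p(1-p))$, with KL at $p=1$ and reverse KL at $p=0$. For $p\le0$ we have $f(0)=\infty$, so Theorem 3.5(1) applies. In particular, **reverse KL is not mixable**.

For $p>0$ we have $g'(r)=r^{-p}/p$ and $J(r)=r^{1-p}/p^2$. If $p>1$, then $J$ is unbounded near zero, and Corollary 3.3 rules out mixability.

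**Theorem 4.1.** *For $0<p\le1$, $\eta_{\rm exp}=p^2$ and $\eta_{\rm mix}=2^{1-p}p^2$.*

*Proof.* Since $J$ is concave and nonnegative, $J^*=J(1)=p^{-2}$. Corollary 3.3 at $m=1/2$ gives $\eta_{\rm mix}\le2^{1-p}p^2$. This settles $p=1$.

For $p<1$ we verify (7), where now $k=\rho^p/p$ and $v=\rho^p$. Normalize $\|h\|=1$. Then $\mathbb E\rho(x)^p=p\kappa=\mathbb EQ$. Put $s=2/(2-p)$, so that $2-s=s(1-p)$. The Cauchy–Schwarz and Hölder inequalities, with $\int\rho\,d\gamma=1$, give

$$\Big(\int h_+\rho^p\,d\gamma\Big)^2\le\int h_+^s\rho^p\,d\gamma\int h_+^{2-s}\rho^p\,d\gamma\le\int h_+^s\rho^p\,d\gamma\,\Big(\int h_+^s\,d\gamma\Big)^{1-p}.$$

Take expectations, interpolate between the exponents 1 and 2, and use (8):

$$\begin{aligned}
\mathbb E\Big(\int h_+\rho^p\,d\gamma\Big)^2
&\le p\kappa\Big(\int h_+^s\,d\gamma\Big)^{2-p}\\
&\le p\kappa\Big(\int h_+\,d\gamma\Big)^{2-2p}\|h_+\|^{2p}
\le p\kappa\,4^{p-1}\|h_+\|^{2p}.
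\end{aligned}$$

The same bound holds for $h_-$. The quantity $pL$ is the difference of the two nonnegative integrals $\int h_\pm\rho^p\,d\gamma$, so its square is at most the sum of their squares. Finally, $\|h_+\|^{2p}+\|h_-\|^{2p}\le2^{1-p}$. Hence $p^2\,\mathbb EL^2\le2^{p-1}\,\mathbb EQ$, and Lemma 3.4 applies. ∎

The case $p=1/2$ is twice the squared Hellinger distance. Thus the two-letter Hellinger rate of [5] remains valid for arbitrary densities.

### 4.3. Jensen–Shannon and Triangular Divergences

The Jensen–Shannon divergence is $\frac12\mathrm{KL}(\omega\|\frac{\omega+\gamma}2)+\frac12\mathrm{KL}(\gamma\|\frac{\omega+\gamma}2)$. Writing $l=\ln(1+1/r)$, we have

$$g'=\frac l2,\qquad g''=-\frac1{2r(1+r)},\qquad J=\frac{r(1+r)l^2}2,\qquad J''=\Big(l-\frac1r\Big)\Big(l-\frac1{1+r}\Big)<0.$$

Thus $J^*=J(1)=\ln^22$. Moreover, $r|g''|/g'=1/((1+r)l)\to0$ as $r\to0$.

For the triangular divergence, $g'=4/(1+r)^2$ and $J=2/(1+r)$, so $J^*=2$. Here $r|g''|/g'=2r/(1+r)\to0$.

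In both cases, Theorem 3.1(3) shows that **no substitution function improves on the mixture**. For comparison, the point-wise argument of [8] gives the rates $2$ and $1/2$. The first can be raised to exactly $1/\ln^22\approx2.08$, and the second cannot be raised at all.

### 4.4. Puri–Vincze Divergences

Let $f(t)=|t-1|^p/(1+t)^{p-1}$ with $p\ge1$. These divergences are bounded. For $p=1$, the function $g$ is affine and increasing on $(0,1)$, and $u$ is bounded. Theorem 3.6 gives $R^*\asymp\sqrt{T\ln N}$.

For $p>1$, with implied constants depending on $p$,

$$|g''(r)|=\frac{4p(p-1)|r-1|^{p-2}}{(1+r)^{p+1}},\qquad g'(r)\asymp(1+r)^{-2}.$$

So $J\asymp(1+r)^{p-3}|r-1|^{2-p}$, and the loss is mixable exactly when $1<p\le2$.

Let $p>2$. On a flat interval $[m-x,m+x]$, the increments of $g$ over the two halves are comparable. Since $g'\asymp(1+r)^{-2}$, this forces $1+m-x\asymp1+m+x$. Therefore

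$$u\asymp\frac x{(1+m)^3},\qquad d\asymp\frac{x^2(|m-1|+x)^{p-2}}{(1+m)^{p+2}}\gtrsim u^p.$$

All sufficiently short intervals centred at $m=1$ are flat and have $d\asymp u^p$. Balancing $u\sqrt{T\ln N}$ against $u^{2-p}\ln N$ gives the rate in Table 1. In particular, **every exponent of $T$ in $[0,1/2]$ occurs** for some bounded $f$-divergence.

## 5. Conclusion

For bounded $f$-divergences, the mixture is essentially the best aggregation rule. It attains the minimax regret up to a universal constant, and its learning rate is within a sharp factor 3 of the optimum. At the growth rate of KL this fails, since mixability no longer implies exp-concavity.

Two cases are not settled here. If $f(0)<\infty$ and $f$ is neither sublogarithmic nor $C^2$ with $f''>0$, we have only a necessary condition (Corollary 3.3) and a sufficient one ($J^*<\infty$). Also, our general lower bounds use arbitrarily many letters, so better rates may be possible on a fixed finite alphabet.

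## Appendix A. Proof of Lemma 3.4

As in [4, 10], we compare the optimal expected reward with the Shannon entropy $\mathrm{Ent}$. Fix outcomes $\omega_1,\dots,\omega_K$. For a probability vector $P$, put

$$S(P)=\sup_{\gamma\in\Gamma}\sum_iP_iA(\gamma,\omega_i).$$

**Step 1: $S$ is $C^2$ on the open simplex.** Let $\nu=\sum_i\omega_i$, and let $z_i=\omega_i/\nu$ on $\{\nu>0\}$. For positive $P$ and $\kappa>0$, the equation

$$\sum_iP_i\,k(z_i/y)=\kappa\tag{14}$$

has a unique solution $y>0$. With $V=\sum_iP_iv(z_i/y)$, its derivatives are

$$\partial y/\partial P_i=y\,k(z_i/y)/V,\qquad\partial y/\partial\kappa=-y/V.$$

Since $\max_iz_i\in[1/K,1]$, the solution $y$ stays in a compact subset of $(0,\infty)$, and $V$ stays bounded away from zero. Both statements hold uniformly in $z$ and locally uniformly in $(P,\kappa)$. The derivatives above are therefore bounded, and we may differentiate under the integral sign.

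The mass $\int y\nu\,d\mu$ has a negative derivative in $\kappa$ and ranges from $\infty$ to $0$. By the implicit function theorem, it equals one for a $C^1$ function $\kappa(P)$. Put $\gamma_P=y\nu$. By (14) and the tangent bound for $g$, the density $\gamma_P$ attains $S(P)$. The vector $(A(\gamma_P,\omega_i))_i$ is thus a $C^1$ selection of subgradients of the convex function $S$. Hence $S$ is $C^2$.

**Step 2: $S+C\,\mathrm{Ent}$ is concave.** Differentiate along a line through $P$ with direction $(P_i\xi_i)_i$, where $\mathbb E\xi=0$ under $P$. The function $h=\dot\gamma_P/\gamma_P$ is bounded and has mean zero under $\gamma_P$. In the notation of (7), $\ddot S=\mathbb E[\xi L]$. Differentiating (14) gives

$$\mathbb E[\xi k(\rho)]-h\,\mathbb E\,v(\rho)=\dot\kappa.$$

Multiply by $h$ and integrate against $\gamma_P$ to get $\ddot S=\mathbb EQ$. By (7),

$$\ddot S^2\le\mathbb E\xi^2\,\mathbb EL^2\le C\,\mathbb E\xi^2\,\ddot S.$$

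So $\ddot S\le C\,\mathbb E\xi^2$. The second derivative of the entropy is $-\mathbb E\xi^2$, which proves concavity on the open simplex.

In the definition of $S$ we may restrict to forecasts whose rewards are all finite, by replacing $\gamma$ with $(1-\varepsilon)\gamma+\varepsilon\nu/K$ and using concavity. So $S$ is a finite supremum of linear functions on the closed simplex. It is therefore continuous on every segment, and the concavity extends to the boundary.

**Step 3: finitely many outcomes.** Fix experts $\gamma^n$ and weights $\alpha^n>0$. Put

$$G(\omega)=C\ln\sum_n\alpha^ne^{A(\gamma^n,\omega)/C}.$$

We need a density $\overline\gamma$ with $A(\overline\gamma,\omega)\ge G(\omega)$ for all $\omega$. Outcomes with $G(\omega)=-\infty$ can be ignored.

Draw $i$ from $P$, and then draw $n$ with probability $P(n|i)=\alpha^ne^{[A(\gamma^n,\omega_i)-G(\omega_i)]/C}$. The quantity $\mathbb E\ln(P(n|i)/\alpha^n)$ is at least the mutual information of $i$ and $n$. Hence

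$$\begin{aligned}
\mathbb E\,G(\omega_i)&=\mathbb E\,A(\gamma^n,\omega_i)-C\,\mathbb E\ln\frac{P(n|i)}{\alpha^n}\\
&\le\mathbb E\big[S(P(\cdot|n))+C\,\mathrm{Ent}(P(\cdot|n))\big]-C\,\mathrm{Ent}(P)\le S(P),
\end{aligned}$$

where the last inequality uses Step 2.

The vectors in $\mathbb R^K$ dominated by $(A(\gamma,\omega_i))_i$ for some $\gamma$ form a convex, downward closed set. Since the last display holds for every $P$, the separation theorem places $(G(\omega_i))_i$ in its closure. Thus the convex sets

$$\mathcal C_{\omega,\varepsilon}=\Big\{\gamma\ge0:\ \int\gamma\,d\mu\le1,\ A(\gamma,\omega)\ge G(\omega)-\varepsilon\Big\},\qquad\varepsilon>0,$$

have the finite intersection property.

**Step 4: all outcomes.** For every $\theta>0$ there is $c_\theta$ with $g(r)\le\theta r+c_\theta$. Apply Fatou's lemma to $\theta r+c_\theta-g(r)$ and let $\theta\to0$. This shows that each $\mathcal C_{\omega,\varepsilon}$ is closed under almost everywhere convergence.

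We use the following result [12, Theorem 3.1]. Let $\mathcal C$ be a convex set of nonnegative random variables that is closed and bounded in probability. Then every family of closed convex subsets of $\mathcal C$ with the finite intersection property has a common point.

Apply it to $\mathcal C=\{\gamma\ge0:\int\gamma\,d\mu\le1\}$, under a probability measure equivalent to $\mu$. We obtain a function that lies in every $\mathcal C_{\omega,\varepsilon}$. Adding any missing mass cannot decrease $A$, and gives the required density $\overline\gamma$. ∎
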